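# Separation Power of Equivariant Neural Networks: All Continuous Activations and the Sharp Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Pacini, Dong, Lepri and Santin gave a recursive formula for the inputs that an equivariant architecture cannot tell apart. It is stated for all continuous non-polynomial activations and all widths, and its direct evaluation takes superpolynomial time. We show that it fails for narrow ReLU networks, and we replace it with a characterization that covers every non-constant continuous activation, polynomials included. Above an explicit width, separation depends only on the degree of the activation, and for non-polynomial activations it is decided in polynomial time. The width threshold is sharp. For layers of size $n$ it grows like $(\log_2 n)^j$, where $j$ is the fixed number of later hidden layers. Below it, deciding separation for ReLU is NP-hard. In contrast, one channel suffices for non-polynomial analytic activations and for polynomials of degree at least $2n-1$, and this degree is optimal. As an application, ReLU message passing needs width $\Theta((\log n)^{T-1})$ to match a fixed number $T$ of Weisfeiler–Leman rounds.

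## 1 Introduction

If every network of a given architecture takes the same value at two inputs, then so does every function that the architecture approximates. Determining these pairs of inputs is therefore the first step in any study of expressivity. For graph networks the answer is given by the Weisfeiler–Leman (WL) test, also called color refinement (Morris et al., 2019; Xu et al., 2019).

Pacini et al. (2025a) posed the problem for arbitrary finite groups acting by permutations. They reduce it to finding the common zeros of a family of networks, and their main theorem expresses these zeros by a recursion over depth. They deduce that neither the choice of non-polynomial activation nor the number of channels affects separation. They leave open which polynomial activations are equally powerful.

We revisit that theorem. A $2\times4$ example shows that the recursion and both deductions are false for ReLU (Section 3). We then prove a characterization for all continuous activations, under a width condition that cannot be lowered (Sections 5.2 and 5.5). It determines the polynomial degree needed for maximal separation (Section 5.3) and gives an explicit bound on the useful depth (Section 5.4). The same dependence on width appears in standard models (Section 6). The main text gives proof outlines, and the appendices give complete arguments.

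**Contributions.**

- **(i)** We characterize the identified inputs for every non-constant continuous activation (Theorem 1), with an efficient test in place of a union over partitions (Proposition 1).
- **(ii)** We find the optimal degree for polynomial activations: $2n-1$ in general, and $n$ for full equivariant layers (Theorem 2).
- **(iii)** We show that ReLU attains our width threshold (Theorem 3), and that separation at width one is NP-hard to decide (Theorem 4).
- **(iv)** We prove width bounds of matching order for full equivariant layers and for message passing (Theorems 5 and 6).

## 2 Related Work

The closest work is Pacini et al. (2025a), from which we take the setting and the twin network reduction. Pacini et al. (2025b, 2026) build on it to study universality at unrestricted width.

The effect of width is better understood for message passing. Morris et al. (2019) simulate WL with ReLU and linear width. Aamand et al. (2022) use random deep update networks of polylogarithmic size, and prove a logarithmic lower bound for simulating a round on all inputs. Amir et al. (2023) and Bravo et al. (2024) show that one channel suffices for non-polynomial analytic activations, and Theorem 1(b) extends their genericity argument. Khalife and Basu (2023) show that every fixed piecewise polynomial network confuses some pair of trees. Our lower bounds reverse these quantifiers: a single pair defeats all weights.

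A pair of this kind was given by Davidson and Dym (2025) for ReLU message passing of width one and depth two, after Sarangi and De pointed out an error in an earlier version of their paper. Example 1 below is the same phenomenon for equivariant layers. What we add is the threshold at every depth.

Several of our tools are classical. Lemma 1 is a finite form of the argument of Leshno et al. (1993). Lemma 4 uses standard monomials of finite point sets (Möller and Buchberger, 1982), in the spirit of their use for shattering (Anstee et al., 2002). Our lower bounds use parity gadgets in the style of Cai et al. (1992). Recursively built trees and multisets with equal moments appear in Davidson and Dym (2025), and power sum encodings in Zaheer et al. (2017).

## 3 The Relevance of Width

A family of functions $\mathcal N$ *identifies* $\alpha$ and $\beta$ if $\eta(\alpha)=\eta(\beta)$ for all $\eta\in\mathcal N$, and otherwise it *separates* them. We write $\rho(\mathcal N)$ for the set of identified pairs and $\mathcal I(\mathcal N)$ for the set of common zeros, or *zero locus*.

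**Example 1.** Let $G=S_4\wr S_2$ act on $2\times4$ arrays by permuting entries within rows and by swapping the rows. Consider networks $\mathbb R^{2\times4}\to\mathbb R^{2\times4}\to\mathbb R^2\to\mathbb R$ with arbitrary equivariant affine layers, and let

$$\alpha=\begin{pmatrix}0&2&2&4\\1&1&3&3\end{pmatrix},\qquad \beta=\begin{pmatrix}0&2&3&3\\1&1&2&4\end{pmatrix}.$$

The first affine layer combines each entry with the two row sums, and all row sums equal $8$. So on both inputs the first hidden layer applies the same function $g(s)=\sigma(xs+y)$ to each entry. The rest of the network is a symmetric function of the resulting row sums. Put

$$p=g(0)+g(2),\quad p'=2g(1),\quad q=g(2)+g(4),\quad q'=2g(3).$$

The row sums are $(p+q,\,p'+q')$ for $\alpha$ and $(p+q',\,p'+q)$ for $\beta$.

For ReLU, $g$ is affine on $[0,2]$ or on $[2,4]$. Thus $p=p'$ or $q=q'$, and the two pairs agree up to order. *Every such ReLU network identifies $\alpha$ and $\beta$.*

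For $\sigma=\exp$, the choice $g(s)=2^s$ gives $(25,20)$ and $(21,24)$, which the remaining layers separate. With two ReLU channels, $\mathrm{ReLU}(s-1)+\mathrm{ReLU}(s-3)$ gives $(6,4)$ and $(5,5)$. These are separated by summing $\mathrm{ReLU}(r-5)$ over the row sums $r$.

The example contradicts Theorem 2 (independence of the activation) and Theorem 4 (independence of multiplicities) of Pacini et al. (2025a). It also contradicts their main Theorem 1, as Section 5.2 explains. Their proof finds a partition of the neurons on whose blocks the output cancels. This partition depends on the weights of the earlier layers, but it is then treated as common to all weights. In Example 1 it changes with the position of the kink.

## 4 Preliminaries

### 4.1 Equivariant Neural Networks

Let a finite group $G$, possibly trivial, act on non-empty finite sets $X_0,\dots,X_d$, with $d\ge2$. Put $n_\ell=|X_\ell|$ and $n=\max\{2,n_1,\dots,n_{d-1}\}$. A *layer space* is a set

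$$M_\ell=\{v\mapsto\phi v+y:\ \phi\in L_\ell,\ y\in B_\ell\},$$

where $L_\ell$ is a subspace of $\operatorname{Hom}_G(\mathbb R^{X_{\ell-1}},\mathbb R^{X_\ell})$, given by finitely many *generators*, and $B_\ell$ is a space of invariant vectors. It is *full* if it contains all equivariant affine maps.

As in Pacini et al. (2025a), hidden layers always have *complete bias*. This means that, for $\ell<d$, the space $B_\ell$ is spanned by the indicators $\mathbf 1_P$ of the blocks of a partition $\mathcal P_\ell$ of $X_\ell$. In particular $\mathbf 1\in B_\ell$.

**Definition 1.** Let $M=(M_1,\dots,M_d)$, and let $f=(f_0,\dots,f_{d-1})$ be positive integers, the *widths*. An input $\alpha$ consists of channels $h^0_1,\dots,h^0_{f_0}\in\mathbb R^{X_0}$. The *neural space* $\mathcal N^f_\sigma(M)$ consists of the functions $\eta$ computed by

$$h^\ell_a=\sigma\Big(y^\ell_a+\sum_{c}\phi^\ell_{ac}h^{\ell-1}_c\Big)\quad(1\le a\le f_\ell,\ 1\le\ell<d),\qquad \eta(\alpha)=y^d+\sum_c\phi^d_c h^{d-1}_c .$$

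Here $\sigma$ acts entrywise, and the maps and biases of layer $\ell$ range freely over $L_\ell$ and $B_\ell$.

When all widths equal one, these are the neural spaces of Pacini et al. (2025a). For full layers, width $f_\ell$ corresponds to the representation $\mathbb R^{X_\ell}\otimes\mathbb R^{f_\ell}$.

Activations are continuous and non-constant. The *degree* $D\in\{1,2,\dots,\infty\}$ of $\sigma$ is its polynomial degree, with $D=\infty$ if $\sigma$ is not a polynomial.

### 4.2 Twin Networks

The *twin* $\overline M$ of $M$ is obtained by doubling $X_0,\dots,X_{d-1}$. Hidden maps $\phi$ become $\phi\oplus\phi$, and each bias block is joined with its copy. Output maps become $(v,v')\mapsto\phi v-\phi v'$, with no bias. The twin networks are exactly the functions $\eta(\alpha)-\eta(\beta)$, so

$$\rho(\mathcal N^f_\sigma(M))=\mathcal I(\mathcal N^f_\sigma(\overline M)).\tag{1}$$

It is therefore enough to describe zero loci when $B_d=0$.

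## 5 Main Results

### 5.1 Feature Spaces

For a subspace $U\subseteq\mathbb R^X$, let $U^D$ be the span of all finite entrywise products of at most $D$ elements of $U$, the empty product being $\mathbf 1$. For a subspace $H\subseteq\mathbb R^{X_{\ell-1}}$, put

$$U_\ell(H)=B_\ell+\operatorname{span}\{\phi h:\phi\in L_\ell,\ h\in H\},\qquad \Gamma_\ell(H)=U_\ell(H)^D .$$

If the channels of layer $\ell-1$ span $H$, then $U_\ell(H)$ is exactly the set of pre-activations available to a channel of layer $\ell$.

**Definition 2.** The *feature spaces* of degree $D$ of an input $\alpha$ are the span $A_0$ of its channels and the spaces $A_\ell=\Gamma_\ell(A_{\ell-1})$. Set

$$\mathcal I_D(M)=\{\alpha:\ \phi(A_{d-1})=0\text{ for all }\phi\in L_d\},\qquad \rho_D(M)=\mathcal I_D(\overline M).$$

**Definition 3.** For integers $w\ge0$ and $N\ge1$, let

$$F(w,N)=\max\Big\{k_1+\dots+k_w:\ k_j\in\mathbb Z_{\ge0},\ \sum_j(2^{k_j}-1)\le N-1\Big\}.$$

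The *critical widths* are $w_{d-1}=1$ and $w_{\ell-1}=F(w_\ell,n_\ell)$.

For layers of size $1024$, the critical widths counted back from the output are $1,10,66,266,\dots$ The function $F$ is non-decreasing in both arguments, and for $1\le w\le N$,

$$w\lfloor\log_2(N/w)\rfloor\le F(w,N)\le w\lfloor\log_2N\rfloor .$$

Hence $w_\ell\le\lfloor\log_2n\rfloor^{d-1-\ell}$. If $d$ is fixed and all hidden layers have size $n$, then $w_\ell\sim(\log_2n)^{d-1-\ell}$.

### 5.2 The Characterization Theorem

**Theorem 1.** *Let $B_d=0$ and let $\sigma$ have degree $D$. Then $\mathcal I_D(M)\subseteq\mathcal I(\mathcal N^f_\sigma(M))$ for all widths. Moreover,*

$$\mathcal I(\mathcal N^f_\sigma(M))=\mathcal I_D(M)$$

*under either of the following conditions.*

*(a) $f_\ell\ge\min\{w_\ell,\ n_\ell,\ D^{d-1-\ell}\}$ for all $1\le\ell<d$, where $\infty^0=1$.*

*(b) There is an open interval on no subinterval of which $\sigma$ is a polynomial of degree at most $n-2$. The widths are then arbitrary.*

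*The same holds for $\rho(\mathcal N^f_\sigma(M))$ and $\rho_D(M)$, for any $B_d$, with each $n_\ell$ replaced by $2n_\ell$.*

Condition (b) holds for tanh, sigmoid, softplus, GELU and ELU, and for polynomials of large degree. It requires no smoothness.

*Proof outline.* The possible channels of a layer span its feature space, so the task in (a) is to select few of them. Each feature space has a basis of monomials in the previous features that is closed under taking divisors. A monomial in $k$ variables has at least $2^k$ divisors, while the basis has at most $n_\ell$ elements. Hence $w$ basis elements involve at most $F(w,n_\ell)$ earlier features. Under (b), each unwanted cancellation occurs on a nowhere dense set of weights, so one channel avoids all of them. See Appendix B.1. ∎

**Proposition 1.** *Suppose $D\ge n-1$. For $1\le\ell<d$, the space $A_\ell$ consists of the functions that are constant on the classes of a partition $\mathcal C_\ell$ of $X_\ell$. Two neurons $i,j$ share a class if and only if they share a block of $\mathcal P_\ell$ and*

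$$(\phi\mathbf 1_C)_i=(\phi\mathbf 1_C)_j\quad\text{for all generators }\phi\text{ of }L_\ell\text{ and all }C\in\mathcal C_{\ell-1}.$$

*For $\ell=1$, the input channels replace the vectors $\mathbf 1_C$. Consequently $\mathcal I_D=\mathcal I_\infty$, and membership is decidable in polynomial time from rational generators and inputs. For smaller $D$, membership is decidable with polynomially many arithmetic operations.*

We can now compare with Theorem 1 of Pacini et al. (2025a). It asserts that the zero loci at width one satisfy

$$\mathcal I(M_1,\dots,M_d)=\bigcap_{\lambda}\ \bigcup_{\mathcal Q\in\Psi_\lambda}\ \bigcap_{\substack{P\in\mathcal Q\\ i,j\in P}}\mathcal I\big(M_1,\dots,M_{d-2},(L_{d-1})_{ij}\big).\tag{2}$$

Here $\lambda$ ranges over the rows of the generators of $L_d$. The set $\Psi_\lambda$ consists of the refinements of $\mathcal P_{d-1}$ on each block of which $\lambda$ sums to zero. The space $(L_{d-1})_{ij}$ consists of the differences between rows $i$ and $j$ of the maps in $L_{d-1}$.

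The sets $\mathcal I_\infty$ do satisfy (2). Indeed, for them the innermost intersection says that $\mathcal Q$ refines $\mathcal C_{d-1}$. Some $\mathcal Q\in\Psi_\lambda$ does so exactly when $\lambda$ sums to zero on every class of $\mathcal C_{d-1}$, that is, when $\lambda(A_{d-1})=0$. Thus the recursion computes $\mathcal I_\infty$, and Theorem 1 gives conditions under which this is the true zero locus.

At depth two, condition (a) always holds. For the twin of Example 1, the right side of (2) is therefore $\rho_\infty(M)$, which does not contain $(\alpha,\beta)$. For ReLU, the left side does.

### 5.3 The Role of Activations

Feature spaces grow with $D$, so

$$\rho_1(M)\supseteq\rho_2(M)\supseteq\dots\supseteq\rho_{2n-1}(M)=\rho_\infty(M).$$

By Theorem 1, no activation or width separates a pair in $\rho_\infty(M)$. We call a neural space *maximally separating* if it separates all other pairs.

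**Theorem 2.** *Let $\sigma$ be a polynomial of degree $D$. Then $\mathcal N^f_\sigma(M)$ is maximally separating at all widths in each of the following cases.*

*(i) $D\ge2n-1$.*

*(ii) $D\ge n$ and the generators are $0/1$ matrices, as they can be chosen to be for full layers and for convolutions.*

*For every $n\ge2$, neither bound can be lowered, even at unrestricted width.*

*Proof outline.* Case (i) is Theorem 1(b). In case (ii), the same proof only compares multisets of at most $n$ numbers, and these are determined by their power sums up to order $n$. See Appendix B.2. ∎

### 5.4 The Role of Depth

Pacini et al. (2025a) state that repeating a layer eventually stops improving separation. Feature spaces give an explicit bound.

**Corollary 1.** *Suppose a hidden layer space from $\mathbb R^X$ to itself contains the identity and is repeated $k$ times. Then $\rho_D$ is non-increasing in $k$ and constant for $k\ge2|X|$.*

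*Proof.* The operator $\Gamma$ of the twin layer satisfies $H\subseteq\Gamma(H)$. The chain $H,\Gamma H,\Gamma^2H,\dots$ lies in a space of dimension $2|X|$, and it is constant once two consecutive terms agree. The operators of the later layers preserve inclusions. ∎

### 5.5 The Role of Width

**Theorem 3.** *Let $\sigma$ be non-polynomial and piecewise polynomial, with $p$ breakpoints and pieces of degree at most $r$. Fix sizes $n_1,\dots,n_{d-1}\ge2$, a hidden layer $\ell$, and an integer $m$ with*

$$1\le m\le w_\ell,\qquad (r+1)m<n_\ell .$$

*There are layer spaces $M$ of these sizes, for the trivial group, and an input $\alpha$ such that $\alpha\notin\mathcal I_\infty(M)$ and $(\alpha,0)\notin\rho_\infty(M)$. Yet every network with $pf_\ell<m$ vanishes at both $\alpha$ and $0$, whatever its other hidden widths.*

*Proof outline.* Layer $\ell$ offers $m$ finite differences on disjoint intervals, and one channel makes at most $p$ of them non-zero. Later layers form alternating sums over cubes, and such a sum vanishes if any edge direction collapses. Cubes of dimensions $k_j$ with a common vertex occupy $1+\sum_j(2^{k_j}-1)$ neurons, which matches Definition 3. See Appendix B.3. ∎

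For ReLU we have $p=r=1$. So the threshold $w_\ell$ in Theorem 1(a) cannot be lowered even by one when $2w_\ell<n_\ell$. In all cases, $\min\{w_\ell,\lfloor(n_\ell-1)/2\rfloor\}$ channels can be necessary. Since $F(w,n)\ge2w$ when $3w<n$, linear width is already needed at logarithmic depth.

Theorems 1 and 3 also give a dichotomy for non-polynomial activations with finitely many analytic pieces. Separation is independent of width for all architectures if and only if some piece is not a polynomial.

Unless P = NP, the efficient test of Proposition 1 has no counterpart valid for all widths and activations.

**Theorem 4.** *Given rational generators for $M_1,\dots,M_d$ and two rational inputs, it is NP-hard to decide whether the ReLU networks with all widths equal to one separate them.*

## 6 Implications on Practical Models

### 6.1 Networks on Nested Sets

Theorem 3 uses specially chosen layer spaces. At fixed depth, the same order of growth occurs for full equivariant layers on sets of sets.

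**Theorem 5.** *Let $m,T\ge2$. There is an iterated wreath product of symmetric groups, an architecture $M$ with full layers and $T$ hidden layers of size at most $n=3(m2^{m-1})^{T-1}$, and a pair outside $\rho_\infty(M)$ that every ReLU network with $f_1<m^{T-1}$ identifies.*

For fixed $T$, this width is $\Omega((\log n)^{T-1})$, which matches Theorem 1. For $m=2$ it is $\sqrt{n/3}$.

### 6.2 Message Passing Networks

A message passing network with $T$ rounds starts from one-hot vertex labels, computes

$$h^t_v=\sigma\Big(W_th^{t-1}_v+W'_t\sum_{u\sim v}h^{t-1}_u+y_t\Big)\in\mathbb R^{f_t},$$

and outputs $\sum_vh^T_v$.

**Theorem 6.** *(i) Let $\sigma$ be non-polynomial. If $T$ rounds of WL distinguish two graphs with at most $n$ vertices each, then some network with $T$ rounds and widths $f_t=\lfloor\log_2 2n\rfloor^{T-t}$, $1\le t\le T$, separates them.*

*(ii) For $m,T\ge2$, there are two unlabeled forests, each with at most $21(m^22^{m-1})^{T-1}$ vertices, that $T$ rounds of WL distinguish but no ReLU network with $T$ rounds and $f_1<m^{T-1}$ separates.*

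For fixed $T$, the width that ReLU needs to match WL round for round is therefore $\Theta((\log n)^{T-1})$. Taking $m=2$ shows that it is $\Omega(n^{1/3})$ for a suitable $T=O(\log n)$.

## 7 Limitations

The thresholds are worst-case over architectures, and a particular model may need less. For instance, we do not decide whether narrow but deep ReLU invariant graph networks match $k$-WL. The critical widths are exact for zero loci when $2w_\ell<n_\ell$. For separation, the twin doubles the layer sizes, so the upper and lower bounds agree only asymptotically at fixed depth. We do not claim that the term $D^{d-1-\ell}$ is optimal. As in Pacini et al. (2025a), hidden biases are required, and the separating weights may depend on the pair.

## 8 Conclusions

For sufficiently wide equivariant networks, the degree is the only property of the activation that affects separation. For non-polynomial analytic activations and polynomials of high degree, one channel is sufficient. For piecewise polynomial activations, the required width can grow by a logarithmic factor with each further layer, and Definition 3 gives the precise rate for ReLU.

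## Appendix A. Technical Lemmas

**Lemma 1.** *If a subspace $U\subseteq\mathbb R^X$ contains $\mathbf 1$ and $\sigma$ has degree $D$, then $\operatorname{span}\{\sigma(u):u\in U\}=U^D$.*

*Proof.* On the finitely many entries of $u$, the function $\sigma$ agrees with a polynomial of degree at most $D$. Hence $\sigma(u)\in U^D$.

Conversely, let a linear functional $\lambda$ vanish on all the vectors $\sigma(u)$, and fix a finite $k\le D$. Some mollification $\sigma_\varepsilon$ has $\sigma_\varepsilon^{(k)}\not\equiv0$. Otherwise $\sigma$ would be a locally uniform limit of polynomials of degree less than $k$, and so would itself be such a polynomial.

For $u\in U$ we have $\sum_i\lambda_i\sigma(tu_i+y)=0$ for all $t,y$. Mollifying in $y$ and differentiating $k$ times in $t$ at $t=0$ gives $\sigma_\varepsilon^{(k)}(y)\lambda(u^k)=0$. Thus $\lambda(u^k)=0$ for all $u\in U$. By polarization, $\lambda$ vanishes on all products of $k$ elements of $U$. ∎

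The *classes* of $U$ are the classes of the relation "$u_i=u_j$ for all $u\in U$" on $X$.

**Lemma 2.** *Some $u\in U$ takes distinct values on distinct classes. If $D\ge|X|-1$, then $U^D$ is the space of functions that are constant on classes.*

*Proof.* The first claim holds because a real vector space is not a finite union of proper subspaces. If there are $m$ classes, then $\mathbf 1,u,\dots,u^{m-1}$ span the functions constant on classes, by the Vandermonde determinant. The other inclusion is immediate. ∎

**Lemma 3.** *Let $b_1,\dots,b_m$ be distinct reals and let $a_1\ne0$. If $\sum_ia_i\sigma(tb_i+y)$ vanishes near $(t_0,y_0)$, then near $t_0b_1+y_0$ the function $\sigma$ is a polynomial of degree at most $m-2$, and is zero if $m=1$.*

*Proof.* For small $\varepsilon$, the same identity holds for $\sigma_\varepsilon$ on a smaller neighborhood independent of $\varepsilon$. Applying $\prod_{i\ge2}(\partial_t-b_i\partial_y)$ leaves

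$$a_1\prod_{i\ge2}(b_1-b_i)\ \sigma_\varepsilon^{(m-1)}(tb_1+y)=0 .$$

So $\sigma_\varepsilon$ is a polynomial of degree at most $m-2$ on a fixed interval around $t_0b_1+y_0$. Let $\varepsilon\to0$. ∎

**Lemma 4.** *Let $v=(v_1,\dots,v_s)$ span $U\subseteq\mathbb R^X$. There is a set $\mathcal E$ of monomials in $s$ variables whose entrywise evaluations at $v$ form a basis of $U^D$, such that any $w$ members of $\mathcal E$ together involve at most $\min\{F(w,|X|),Dw\}$ variables.*

*Proof.* Order the monomials by degree and then lexicographically. This order is compatible with multiplication. Call $\mu$ *standard* if $\mu(v)$ is not in the span of the evaluations of smaller monomials. Let $\mathcal E$ be the set of standard monomials of degree at most $D$. Their evaluations form a basis of $U^D$, so $|\mathcal E|\le|X|$. Also $1\in\mathcal E$.

If $\mu$ is not standard, multiplying the corresponding relation by $\nu(v)$ shows that $\mu\nu$ is not standard. Hence $\mathcal E$ is closed under taking divisors.

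Take $\mu_1,\dots,\mu_w\in\mathcal E$. Let $I_j$ be the set of variables that occur in $\mu_j$ but in no earlier $\mu_i$, so that $|I_j|\le D$. The product of any non-empty subset of $I_j$ divides $\mu_j$ and so lies in $\mathcal E$. Since the $I_j$ are disjoint, these products are all distinct, and they differ from $1$. Therefore

$$1+\sum_j(2^{|I_j|}-1)\le|X|,$$

which gives $\sum_j|I_j|\le F(w,|X|)$. ∎

## Appendix B. Main Results

### B.1 The Characterization Theorem

Call a subspace $H\subseteq\mathbb R^{X_\ell}$ *visible* if some map in $L_d$ is non-zero on $\Gamma_{d-1}\cdots\Gamma_{\ell+1}(H)$. For $\ell=d-1$, this last space is $H$ itself. A space that contains a visible space is visible.

**Lemma 5.** *Let $1\le\ell<d$. If $S\subseteq\mathbb R^{X_\ell}$ spans a visible space, then so does a subset of $S$ of size at most $\min\{w_\ell,n_\ell,D^{d-1-\ell}\}$.*

*Proof.* Put $H_\ell=\operatorname{span}S$ and $H_k=\Gamma_k(H_{k-1})$ for $\ell<k<d$. Choose a basis $E_\ell\subseteq S$ of $H_\ell$. Given a basis $E_{k-1}$ of $H_{k-1}$, the space $U_k(H_{k-1})$ is spanned by the list

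$$\mathbf 1_P\quad(P\in\mathcal P_k),\qquad \phi e\quad(\phi\text{ a generator of }L_k,\ e\in E_{k-1}).$$

Applying Lemma 4 to this list gives a basis $E_k$ of $H_k$. Each entry of the list uses at most one element of $E_{k-1}$. So for any $E'_k\subseteq E_k$ of size at most $w$, there is $E'_{k-1}\subseteq E_{k-1}$ with

$$|E'_{k-1}|\le\min\{F(w,n_k),Dw\},\qquad E'_k\subseteq\Gamma_k(\operatorname{span}E'_{k-1}).$$

If $E'_k$ spans a visible space, then so does $E'_{k-1}$.

Since $H_{d-1}$ is visible, a single element of $E_{d-1}$ spans a visible space. Descending from it, we reach a set $E'_\ell\subseteq E_\ell$ of size at most $\min\{w_\ell,D^{d-1-\ell}\}$ that spans a visible space. Finally, $|E_\ell|\le n_\ell$. ∎

**Proof of Theorem 1.** By Lemma 1 and induction, every channel of layer $\ell$ at input $\alpha$ lies in $A_\ell$. This proves the inclusion. For equality, fix $\alpha\notin\mathcal I_D(M)$. We construct, layer by layer, a network that is non-zero at $\alpha$. Write $H_\ell$ for the span of its channels in layer $\ell$, so that $H_0=A_0$.

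*Case (a).* The space $H_0$ is visible. Suppose that $H_{\ell-1}$ is visible. Then $\Gamma_\ell(H_{\ell-1})$ is visible, and by Lemma 1 it is spanned by

$$S=\{\sigma(u):u\in U_\ell(H_{\ell-1})\}.$$

By Lemma 5, at most $f_\ell$ elements of $S$ span a visible space. Each of them can be realized as a channel of layer $\ell$ without changing earlier layers. Do so, and choose any remaining channels arbitrarily. Then $H_\ell$ is visible. At $\ell=d-1$, some map in $L_d$ is non-zero on some channel, which gives a non-zero output.

*Case (b).* Let $J$ be the interval in (b). The condition forces $D\ge n-1$. By Lemma 2, $A_\ell$ is the space of functions that are constant on the classes of $U_\ell(A_{\ell-1})$.

Let $\Lambda_{d-1}$ be the set of rows of the generators of $L_d$. For $\ell<d-1$, let $\Lambda_\ell$ be the set of differences of two rows of one generator of $L_{\ell+1}$. These sets are finite. We maintain the property

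$$\text{every }\lambda\in\Lambda_\ell\text{ that vanishes on }H_\ell\text{ vanishes on }A_\ell .\tag{3}$$

It is trivial for $\ell=0$. Suppose it holds for $\ell-1$. Since $H_{\ell-1}\subseteq A_{\ell-1}$, the spaces $U_\ell(H_{\ell-1})$ and $U_\ell(A_{\ell-1})$ then have the same classes. Choose $u\in U_\ell(H_{\ell-1})$ with distinct values $u_C$ on these classes $C$, of which there are at most $n$. For $\lambda\in\Lambda_\ell$,

$$\lambda\big(\sigma(tu+y\mathbf 1)\big)=\sum_C\lambda(\mathbf 1_C)\,\sigma(tu_C+y).\tag{4}$$

If $\lambda$ does not vanish on $A_\ell$, some coefficient $\lambda(\mathbf 1_C)$ is non-zero. Consider the non-empty open set

$$\Omega=\{(t,y):tu_C+y\in J\text{ for all }C\}.$$

The zero set of (4) is closed, and by Lemma 3 it has no interior point in $\Omega$. Finitely many such sets cannot cover $\Omega$. Take $(t,y)$ outside all of them and use $\sigma(tu+y\mathbf 1)$ as a channel. This gives (3) for $\ell$. At $\ell=d-1$, property (3) gives a non-zero output.

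The statement about $\rho$ follows from (1). ∎

**Proof of Proposition 1.** By Lemma 2, we may take $\mathcal C_\ell$ to be the set of classes of $U_\ell(A_{\ell-1})$. This space is spanned by the $\mathbf 1_P$ and the $\phi\mathbf 1_C$, with the input channels in place of the $\mathbf 1_C$ when $\ell=1$. That gives the stated rule.

After the first layer, the algorithm only compares partial row sums of the generators. It accepts if $\phi\mathbf 1_C=0$ for all generators $\phi$ of $L_d$ and all $C\in\mathcal C_{d-1}$. All the numbers involved have polynomial length.

For $D<n-1$, a basis of $U^{k+1}$ is found by Gaussian elimination on the at most $n^2$ products of basis vectors of $U^k$ and $U$. Each layer needs fewer than $n$ such steps. ∎

### B.2 The Role of Activations

**Proof of Theorem 2.** Case (i) follows from Theorem 1(b) and Proposition 1, applied to $\overline M$.

For (ii), repeat the proof of Theorem 1(b) for $\overline M$, using the feature spaces of degree $\infty$. For $\ell\ge1$, every $\lambda\in\Lambda_\ell$ has the form

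$$\lambda(h)=\sum_{i\in I}h_i-\sum_{i\in I'}h_i,\qquad |I|,|I'|\le n .$$

Expression (4) is now a polynomial in $(t,y)$. Suppose it vanishes identically. Differentiating in $t$ at $0$ gives $\lambda(u^k)=0$ for $0\le k\le n$. Then $|I|=|I'|$, and by Newton's identities the multisets $(u_i)_{i\in I}$ and $(u_i)_{i\in I'}$ coincide. So $\lambda(\mathbf 1_C)=0$ for every class $C$, and $\lambda$ vanishes on $A_\ell$. For every other $\lambda$, the zero set of (4) is nowhere dense in $\mathbb R^2$, and the proof continues as before.

For optimality, take $d=2$, $X_0=X_1=\{0,\dots,n-1\}$ and a scalar output.

In case (i), let $G$ be trivial, $L_1=\mathbb R\,\mathrm{id}$ and $B_1=\mathbb R\mathbf 1$. Let $L_2$ be generated by $v\mapsto\sum_k(-1)^k\binom{2n-1}{k}v_k$. Put $\alpha_k=k$ and $\beta_k=2n-1-k$. Each channel contributes to $\eta(\alpha)-\eta(\beta)$ a multiple of

$$\sum_{k=0}^{2n-1}(-1)^k\binom{2n-1}{k}\sigma(tk+y).$$

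This vanishes when $D\le2n-2$. It does not vanish when $D=2n-1$ and $t\neq0$.

In case (ii), let $G=S_n$ with full layers. Let $\alpha$ list the roots of a monic polynomial $q$ of degree $n$ with distinct real roots, and let $\beta$ list the roots of $q+\varepsilon$ for a small $\varepsilon>0$. Their power sums agree up to order $n-1$ and differ at order $n$. In particular their sums agree, so each channel applies the same function $\sigma(ts+y)$ to the entries of both. The output sums over the entries. Hence the pair is identified when $D<n$ and separated when $D=n$. ∎

### B.3 The Role of Width

Let $\lambda_1,\dots,\lambda_m$ be linear functionals on a layer, and partition $\{1,\dots,m\}$ into non-empty groups $I_1,\dots,I_{m'}$. The associated *parity layer* has one neuron for each set $S$ contained in some group, the empty set being counted once. Its bias space is $\mathbb R\mathbf 1$. Its single generator $\phi$ and its outgoing functionals are

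$$(\phi h)_S=\sum_{i\in S}\lambda_i(h),\qquad \lambda'_j(h')=\sum_{S\subseteq I_j}(-1)^{|S|}h'_S .$$

It has $1+\sum_j(2^{|I_j|}-1)$ neurons. It may be padded with unused neurons whose rows in $\phi$ are zero.

**Lemma 6.** *(i) If some $\lambda_i$ vanishes on all incoming channels, then some $\lambda'_j$ vanishes on all channels of the parity layer.*

*(ii) If the $\lambda_i$ are linearly independent on $H$, then the $\lambda'_j$ are linearly independent on $U(H)^\infty$.*

*Proof.* (i) Let $i\in I_j$. For $S\subseteq I_j\setminus\{i\}$, the neurons $S$ and $S\cup\{i\}$ have equal pre-activations in every channel. Their terms in $\lambda'_j$ cancel.

(ii) Distinct sets $S$ lie in distinct classes of $U(H)$. By Lemma 2, the space $U(H)^\infty$ realizes arbitrary values on these neurons. The neuron $I_j$ occurs only in $\lambda'_j$. ∎

**Proof of Theorem 3.** Let $X_0=\{0,1\}$ and $\alpha=(0,1)$. For $1\le k\le\ell$, let $X_k=\{0,\dots,n_k-1\}$, with bias space $\mathbb R\mathbf 1$ and the single generator

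$$(\phi h)_i=i\,(h_1-h_0).$$

At the input $\alpha$, Lemma 2 and induction give $A_k=\mathbb R^{X_k}$ for $D=\infty$. On layer $\ell$, define the linearly independent functionals

$$\lambda_j(h)=\sum_{s=0}^{r+1}(-1)^s\binom{r+1}{s}h_{(j-1)(r+1)+s},\qquad 1\le j\le m .$$

They are well defined because $(r+1)m<n_\ell$.

Suppose that layer $k-1$ carries $m_{k-1}$ functionals, where $\ell<k<d$ and $1\le m_{k-1}\le w_{k-1}=F(w_k,n_k)$. Take a maximizing tuple in Definition 3, decrease its entries until they sum to $m_{k-1}$, and discard the zeros. Use the remaining entries as the group sizes of a parity layer. This layer fits in $n_k$ neurons and carries $m_k$ functionals, with $1\le m_k\le w_k$. Layer $d-1$ thus carries exactly one functional. Let it generate $L_d$, and put $B_d=0$. By Lemma 6(ii), $\alpha\notin\mathcal I_\infty(M)$.

Every channel of layer $\ell$ has the form $h_i=\sigma(ti+y)$. The value $\lambda_j(h)$ is zero unless $s\mapsto\sigma(ts+y)$ has a breakpoint in the open interval $\big((j-1)(r+1),\,j(r+1)\big)$. These intervals are disjoint, so each channel makes at most $p$ of the $\lambda_j$ non-zero. If $pf_\ell<m$, some $\lambda_j$ therefore vanishes on all channels. By Lemma 6(i), the output is zero.

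At the input $0$, all channels of layer $\ell$ are constant, so the output is zero at every width. By Theorem 1, some wide network is non-zero at $\alpha$. Hence $(\alpha,0)\notin\rho_\infty(M)$. ∎

**Proof of Theorem 4.** We reduce from Betweenness, which is NP-complete (Opatrny, 1979). An instance is a list of triples $(a,b,c)$ of distinct elements of $\{1,\dots,q\}$. It asks for a total order in which $b$ lies between $a$ and $c$ for every triple. Equivalently, it asks for $x\in\mathbb R^q$ with each $x_b$ strictly between $x_a$ and $x_c$. By repeating triples, we may assume that their number is a power of two.

The network has a scalar input $z$, and we compare $z=1$ with $z=0$. For each triple, put $u=x_a-x_b$ and $v=x_c-x_b$. For each triple and each sign $\epsilon=\pm1$, the first layer has three neurons with pre-activations

$$\epsilon uz+y,\qquad \epsilon\tfrac{u+v}{2}z+y,\qquad \epsilon vz+y .$$

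These are linear in the parameters $(x,y)$, so they define a layer space with bias space $\mathbb R\mathbf 1$. Attach the functional $(1,-2,1)$ to the three neurons. After ReLU at $z=1$, its value is non-negative, and it is positive exactly when $-y$ lies strictly between $\epsilon u$ and $\epsilon v$. At $z=0$ its value is zero.

Add parity layers with groups of size two until one functional remains, and let it generate the output layer. The construction has polynomial size. By Lemma 6(i), every network vanishes at $z=0$.

Suppose some network is non-zero at $z=1$. By Lemma 6(i), all first-layer functionals are non-zero. For each triple, both $-y$ and $y$ then lie strictly between $u$ and $v$, and hence so does $0$. Thus $x$ solves the instance.

Conversely, take a solution $x$ and $y=0$, so that all first-layer functionals are positive. In each parity layer, use weight $1$ and bias $-\delta$, where $\delta>0$ is smaller than all incoming values. Incoming values $s,s'$ then produce

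$$0-(s-\delta)-(s'-\delta)+(s+s'-\delta)=\delta>0 .$$

By induction the output is positive. ∎

## Appendix C. Implications on Practical Models

An *object of height 1* is a multiset of numbers. An *object of height $k+1$* is a multiset of objects of height $k$. We view an object of height $T$ as a rooted tree, with the numbers at level $1$ and the root at level $T+1$.

Fix $m,T\ge2$ and put $K=m^{T-1}$. Start with the $K$ pairs of multisets

$$a_j=\{2j-2,\ 2j,\ 7K-4j\},\qquad b_j=\{2j-1,\ 2j-1,\ 7K-4j\}\qquad(1\le j\le K).$$

Each of these multisets has sum $7K-2$. We call $7K-4j$ the *tag* of $j$. Tags exceed all the other entries.

Given $m^{T-k}$ pairs $(a_i,b_i)$ of height $k<T$, split them into groups of size $m$. For a group $I$ and a subset $S\subseteq I$, form the multiset union

$$u_S=\biguplus_{i\in S}b_i\ \uplus\biguplus_{i\in I\setminus S}a_i .$$

The group produces the pair $\big(\{u_S:|S|\text{ even}\},\ \{u_S:|S|\text{ odd}\}\big)$ of height $k+1$. The process ends with a single pair $(a,b)$ of height $T$.

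**Lemma 7.**

1. *The trees of $a$ and $b$ have the same shape, and the number of children of a node depends only on its level. They have $3(m2^{m-1})^{T-1}$ leaves. The numbers below each node of level $2$ sum to $m(7K-2)$.*
2. *$a\ne b$.*
3. *Let $g:\mathbb R\to\mathbb R^{f_1}$ be affine on some interval $[2j-2,2j]$, $1\le j\le K$. Replacing every object of height $1$ by the sum of $g$ over it makes $a$ and $b$ equal.*
4. *The multiset union of the elements of $a$ equals that of the elements of $b$.*

*Proof.* (1) A node of level $2$ is a union of $m$ initial multisets, so it has $3m$ children with the stated sum. Nodes of levels $3,\dots,T$ have $m2^{m-1}$ children, and the root has $2^{m-1}$.

(2) We show that at each height the differences $b_i-a_i$ of multiplicity functions are linearly independent. At height $1$, the number $2j-1$ occurs only in the $j$-th difference. Independence at height $k$ makes the objects $u_S$ of one group distinct. Objects from different groups contain different tags. So the differences at height $k+1$ are non-zero and have disjoint supports.

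(3) The sums of $g$ over $a_j$ and $b_j$ agree. Suppose a pair $(a_i,b_i)$ becomes equal under the replacement. Then so do $u_S$ and $u_{S\triangle\{i\}}$ for each subset $S$ of its group. This matches even sets with odd sets, so the pair produced by the group also becomes equal. Induct on the height.

(4) Each member of the last group lies in exactly half of the even subsets and half of the odd subsets, since $m\ge2$. ∎

Suppose each coordinate of $g$ is the ReLU of an affine function, and $f_1<K$. Then $g$ has fewer than $K$ breakpoints, so it satisfies the hypothesis of part 3.

**Proof of Theorem 5.** Let $G$ be the automorphism group of the common rooted tree. Let $X_k$ be its level $k$ for $1\le k\le d=T+1$, and let $X_0=X_1$. Let $\alpha,\beta\in\mathbb R^{X_0}$ list the numbers of $a$ and $b$.

The first layer contains the identity, and each later layer contains the map that sums over children. Apply Proposition 1 to the twin. By induction on the level, nodes in the same class carry the same number or object. If $(\alpha,\beta)\in\rho_\infty(M)$, each class at level $T$ would contain equally many nodes from the two trees. This would give $a=b$, contrary to Lemma 7(2).

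Now consider a ReLU network with $f_1<K$. The orbit of a pair of leaves is determined by the level of their lowest common ancestor. So every map in $L_1$ is a combination of the identity and the maps that sum all leaves below the ancestor at a given level $k\ge2$. By Lemma 7(1), each of the latter maps sends $\alpha$ and $\beta$ to the same constant vector. The first hidden layer therefore applies the same function $g$ entrywise to both inputs, and each coordinate of $g$ is the ReLU of an affine function.

Permuting sibling leaves fixes $X_2$ pointwise. Hence every map in $L_2$ factors, equivariantly, through the surjection $R:\mathbb R^{X_1}\to\mathbb R^{X_2}$ that sums over children. The outputs at $\alpha$ and $\beta$ are thus the values of one $G$-invariant function at $Rg(\alpha)$ and $Rg(\beta)$. By Lemma 7(3), these lie in the same orbit. ∎

**Proof of Theorem 6.** (i) Use the trivial group, and let $X_0=\dots=X_T$ be the disjoint union of the two vertex sets. Each hidden layer has bias space $\mathbb R\mathbf 1$, and its generators are the identity and the adjacency matrix. The output layer is generated by the difference of the sums over the two graphs, and has no bias. The input channels are the indicators of the labels.

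By Proposition 1, $\mathcal C_t$ is the WL coloring after $t$ rounds. So the input lies outside $\mathcal I_\infty$. Apply Theorem 1(a), with $w_t\le\lfloor\log_2 2n\rfloor^{T-t}$.

(ii) Delete the root from the trees of $a$ and $b$. To each vertex of level $1$ carrying the number $s$, attach $s$ pendant vertices of level $0$, and erase the number. Each forest has $N=3(m2^{m-1})^{T-1}$ vertices of level $1$ and at most $2N$ vertices of positive level. Every $s$ is at most $7K-4$. Hence each forest has at most $7KN$ vertices, which is the stated bound.

Two observations hold both for WL and for any message passing network.

First, for $t<k$, the state at time $t$ of a vertex of level $k$ depends only on $k$ and $t$, and is the same in both forests. This follows by induction on $t$. Indeed, if $1\le t<k$, then the numbers of parents and children depend only on $k$, and all neighbors have level greater than $t-1$.

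Second, the vertices of level less than $T$ have the same multiset of final states in both forests. By the first observation, all vertices of level $T$ share one state at each time before $T$. So the states up to time $T$ in a subtree rooted at level $T-1$ depend only on that subtree. By Lemma 7(4), the two forests have the same multiset of such subtrees.

It remains to compare the vertices of level $T$.

Under WL, the color at time $1$ of a vertex of level $1$ determines its number $s$. For $k\ge2$, the color at time $k$ of a vertex of level $k$ determines the multiset of its children's colors at time $k-1$, because the color of its parent, if any, is fixed by the first observation. By induction, it determines the object at that vertex. Since $a\ne b$, WL distinguishes the forests in $T$ rounds.

In a ReLU network with $f_1<K$, a vertex of level $1$ has state $g(s)$ at time $1$, where each coordinate of $g$ is the ReLU of an affine function. For $k\ge2$, the first observation shows that the state at time $k$ of a vertex of level $k$ is a fixed function of the sum of its children's states at time $k-1$. It is therefore determined by the object at that vertex after the replacement in Lemma 7(3). So the vertices of level $T$ also have the same multiset of final states in both forests, and the outputs agree. ∎
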